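# A short proof for metric multiple depot vehicle routing with restocking, capacity two and few empty depots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacitated vehicle routing with restocking lets a vehicle refill at any depot, including an *empty* depot, where no vehicle starts. Consider metric costs, capacity two, $n$ customers of unit demand, and $k$ depots of which at most $p$ are empty. Xu, Yang and Zhang proved that for constant $p$ an optimal solution can be found in $O((n+k)^3k^pn^{2p})$ time. We give a short proof by induction on the number of empty depots, using only weighted perfect matching. The same argument removes the factor $k^p$ for constant $p$.

## 1 Introduction

In the capacitated vehicle routing problem (CVRP), vehicles of capacity $Q$ leave a depot, serve customers of unit demand, and come back. The goal is to travel as little as possible. The *multiple depots capacitated vehicle routing with restocking problem* (MDCVRRP) has $k$ depots and $n$ customers, and only some depots hold a vehicle. A vehicle may refill at any depot, but must finish where it began.

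With one depot and metric costs, CVRP is polynomial for $Q\le 2$ and APX-complete for each fixed $Q\ge3$ [1]. Matching also solves the case of many depots if each trip serves at most two customers and returns to the depot it left [2]. Restocking adds a connectivity requirement, since an empty depot can be used only if a vehicle gets there. Xu, Yang and Zhang [7] solved metric MDCVRRP with $Q=2$ in polynomial time when the number of empty depots is constant. They enumerate "constrained forests" that connect the empty depots to vehicles, complete each forest by a "matching $T$-join", and count the forests using Cayley's formula. We know of no other proof of their theorem.

**Our Contribution** We reprove the main theorem of [7] by making the problem reduce to itself. The key observation is this: *once a trip from a vehicle's depot to an empty depot is forced, we may pretend that the empty depot has a vehicle.* Any route of the pretend vehicle can be spliced into the route that makes the forced trip. A trip can be forced by deleting edges, so we state the problem on subgraphs, and each step leaves an instance of the same problem with one empty depot fewer. If no empty depot is used, a perfect matching solves the problem directly. The proof needs no forests, $T$-joins, splitting-off or tree counting.

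Several ingredients are borrowed. Duplicating each customer is from [7, Section 3.1], as is the plan of guessing connecting trips and leaving the rest to matching. A similar plan underlies Frederickson's algorithm for the rural postman problem with a constant number of components [4] (see also [6]). Matching vertices along cheapest paths goes back to the Chinese postman algorithm [3]. What we add is the formulation that permits the induction, and the resulting shorter proof.

**Organization** Section 2 states the problem. Section 3 moves it to an auxiliary graph and handles solutions that avoid the empty depots. Section 4 gives the induction and the running time.

## 2 Preliminaries

Let $G$ be the complete graph on $V=D\cup U$, where $D$ consists of $k$ *depots* and $U$ of $n$ *customers*. The depots in $S\subseteq D$ have a vehicle. To exclude trivial cases, assume $n\ge1$ and $S\neq\emptyset$. The cost $c$ is a *metric*: it is symmetric, nonnegative, and obeys the triangle inequality. We put $c(vv)=0$.

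We read a closed walk as a cyclic sequence of vertices, and pay for an edge each time it is traversed. Two closed walks through a common depot can be *spliced* there into one closed walk with the same edge traversals.

**Problem 1 (2-MDCVRRP($p$))**
INPUT: *$G$, a metric $c$, and $S\subseteq D$ with $|D\setminus S|\le p$.*
OUTPUT: *A family of closed walks of minimum total cost such that:*

1. *every customer lies on some walk;*
2. *every walk meets $S$;*
3. *no walk has three consecutive customers.*

A family satisfying 1–3 is a *solution*. Condition 1 is implicit in the formal statement in [7].

**Matchings** We use one external result. Running times count arithmetic operations on costs as single steps.

**Theorem 2.1 (see Gabow [5])** *Given an edge-weighted graph on $N$ vertices, one can find a minimum weight perfect matching, or decide that no perfect matching exists, in $O(N^3)$ time.*

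## 3 Schedules and matchings

### 3.1 Auxiliary graph

Give each customer $u$ a copy $u'$, and call $u$ and $u'$ its *ports*. The graph $G'$ has the depots and the $2n$ ports as vertices, and the following edges:

1. a *link* $uu'$ of cost $0$, for each customer $u$;
2. an edge $uv$ of cost $c(uv)$, for any two distinct customers $u,v$;
3. edges $ud$ and $u'd$ of cost $c(ud)$, for each customer $u$ and depot $d$.

Thus no two depots are adjacent, and *every non-link edge at a primed port leads to a depot*. The second fact will enforce the capacity.

**Definition** An *instance* is a pair $(H,A)$, where $H$ is a spanning subgraph of $G'$ containing all links, and $A\subseteq D$. A *schedule* of $(H,A)$ is a family of closed walks of positive length in $H$, each meeting $A$, that together visit every port exactly once and traverse every link exactly once.

In a schedule, each port is passed using its link and exactly one other edge.

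**Lemma 3.1** *Contracting the links in a minimum cost schedule of $(G',S)$ gives an optimal solution to Problem 1.*

**Proof:** Contract the links of any schedule. Each customer $u$ then appears once, next to the depot that was next to $u'$. So no three customers are consecutive, and we have a solution of the same cost.

Conversely, take any solution. By the triangle inequality, deleting an entry from a walk does not raise its cost. Delete all but one occurrence of each customer, and discard walks without customers. While two depots are consecutive, delete one of them, keeping one in $S$ if there is one. Conditions 1–3 are preserved, and each walk now alternates between single depots and runs of one or two customers. Replace each run $(u)$ by $(u',u)$ and each run $(u,v)$ by $(u',u,v,v')$. This gives a schedule of no greater cost. □

We do not use the triangle inequality again, so we are free to delete edges.

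### 3.2 Schedules that stay within $A$

A schedule of $(H,A)$ *stays within $A$* if all depots it visits are in $A$.

**Lemma 3.2** *In $O(|V|^3)$ time, one can find a cheapest schedule of $(H,A)$ among those that stay within $A$, or decide that there is none.*

**Proof:** A *connection* between distinct ports $x,y$ is a non-link edge $xy$ of $H$, or a path $(x,a,y)$ of $H$ with $a\in A$. Form a graph $M$ on the ports, joining two ports if they have a connection. The weight of the edge is the cost of their cheapest connection. Building $M$ takes $O(kn^2)$ time.

Removing the links from a schedule that stays within $A$ breaks it into connections, and each port is an end of exactly one of them. So $M$ has a perfect matching whose weight is at most the cost of the schedule.

Conversely, a perfect matching of $M$ and the links together form disjoint alternating cycles, possibly of length two, that cover the ports. Replace each matching edge by its cheapest connection. Each resulting closed walk contains a link, hence a primed port, and the connection at that port passes through $A$. We obtain a schedule that stays within $A$ and costs the weight of the matching.

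It therefore suffices to apply Theorem 2.1 to $M$. □

## 4 Algorithm for 2-MDCVRRP($p$)

It remains to handle schedules that visit a depot outside $A$. We guess one trip that reaches such a depot from $A$.

**Definition** An *approach* in $(H,A)$ is a path $P$ of $H$ of one of the forms
$$(u,u',d),\qquad (u',u,d),\qquad (u',u,v,v',d),$$
where $u,v\in U$ and $d\in D\setminus A$. Put $A_P=A\cup\{d\}$. Obtain $H_P$ from $H$ by deleting every edge incident to a port of $P$, except the edges of $P$ and the edges joining the first port of $P$ to $A$.

No link is deleted, so $(H_P,A_P)$ is again an instance.

**Lemma 4.1** *Let $(H,A)$ be an instance.*

1. *Every schedule of $(H,A)$ that does not stay within $A$ is a schedule of $(H_P,A_P)$ for some approach $P$.*
2. *For every approach $P$, any schedule of $(H_P,A_P)$ can be spliced, in $O(|V|)$ time, into a schedule of $(H,A)$ of the same cost.*

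**Proof:** (1) Take a walk that visits a depot outside $A$. Follow it from a vertex of $A$ to the first such depot $d$. The preceding depot $a$ lies in $A$. Between $a$ and $d$, links alternate with other edges, and a non-link edge at a primed port leads to a depot. Hence the part after $a$, up to and including $d$, is an approach $P$. The schedule visits the ports of $P$ nowhere else, so it uses no deleted edge. Each of its walks meets $A\subseteq A_P$.

(2) Let $P$ end at $d$. In $H_P$, every non-link edge at the first port of $P$ leads to $A$, and the other ports of $P$ have only their two edges on $P$. So some walk $W$ of the schedule contains $P$ and meets $A$. Every walk that misses $A$ contains $d$, since it meets $A_P$. Splice all these walks into $W$ at $d$. Now every walk meets $A$, and the edge traversals are unchanged. A schedule has at most $4n$ edge traversals, which gives the time bound. □

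The two lemmas 3.2 and 4.1 give the algorithm in Figure 4.1.

```
SOLVE(H, A)
  L ← empty list
  add to L a cheapest schedule staying within A, if any   (Lemma 3.2)
  for each approach P in (H, A):
      if SOLVE(H_P, A_P) returns a schedule:
          splice it and add the result to L               (Lemma 4.1)
  return a cheapest member of L, or "none" if L is empty
```

Figure 4.1. The recursive algorithm.

**Theorem 4.2** *SOLVE$(H,A)$ returns a minimum cost schedule of $(H,A)$ if a schedule exists, and "none" otherwise.*

**Proof:** Use induction on $|D\setminus A|$, which drops by one in each recursive call. Every member of $L$ is a schedule of $(H,A)$. Now take any schedule of $(H,A)$. If it stays within $A$, as it must when $A=D$, then Lemma 3.2 supplies a member of $L$ that costs no more. Otherwise it is a schedule of some $(H_P,A_P)$ by Lemma 4.1(1). Then induction and Lemma 4.1(2) supply such a member. □

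### 4.1 Number of recursive calls

**Theorem 4.3 (Main Theorem)** *2-MDCVRRP($p$) with $k$ depots and $n$ customers can be solved in $O(|V|^3\cdot k^pn^{2p})$ time, with an absolute implied constant. For constant $p$, it can be solved in $O(|V|^3\cdot n^{2p})$ time.*

**Proof:** Run SOLVE$(G',S)$ and contract the links. The result is optimal by Lemma 3.1 and Theorem 4.2.

Let $q=|D\setminus S|\le p$. At most $2n+n(n-1)\le 2n^2$ approaches end at any one depot. So for $0\le i\le q$, there are at most $\frac{q!}{(q-i)!}(2n^2)^i$ calls at depth $i$. This bound at least doubles from one depth to the next, so the total number of calls is at most
$$2\cdot q!\,2^q\,n^{2q}.$$
Each call takes $O(|V|^3)$ time outside its subcalls, if we charge to it the construction of its input and the splicing of its output. This proves the bound for constant $p$.

For the general bound, the AM–GM inequality gives $q!\,2^q\le(q+1)^q$. Since $S\ne\emptyset$, we have $q+1\le k$, so $q!\,2^q\le k^p$. □

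Taking $p=k-1$ recovers the bound of [7] for a fixed number of depots.

**Corollary 4.4** *For constant $k$, metric MDCVRRP with capacity two and at most $k$ depots can be solved in $O(|V|^{2k+1})$ time.*
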